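# On the Equivalence of Node Embeddings and Structural Representations: A Proof by One Random Relabeling

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of the theorem of Srinivasan and Ribeiro that positional node embeddings and structural graph representations are statistically equivalent. We relabel the graph uniformly at random and give each node its new label together with the relabeled graph. Every structural representation of every node set can then be read exactly from one sample. In the other direction, conditioning on a most-expressive representation only mixes isomorphic inputs, whose targets have the same law. The proof needs no causal model, noise outsourcing, or representation theorem for multiset functions. It also shows that the expectation in the original statement can be removed.

## 1 Introduction

Graph learning describes nodes in two ways. A *structural representation* is a deterministic function of a node set and a graph that ignores how the nodes are numbered. A *positional node embedding* assigns a random vector to each node, and only its distribution has to respect renumbering. Srinivasan & Ribeiro (2020, Theorem 2), henceforth SR, connect the two through a pair of claims. First, no embedding tells us more about a target than a most-expressive structural representation does. Second, that representation is the expectation of a function of a suitable embedding.

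*What is the expectation needed for?* The original proof collects embeddings over all $n!$ assignments of node identifiers. It argues that non-isomorphic node sets give different multisets, and then seeks a function whose averages decode those multisets. But the multisets are encodings of orbits, and distinct orbits are disjoint. A single element identifies its orbit, so nothing has to be averaged.

This suggests using a random element of the orbit as the embedding itself. For a uniformly random permutation $\sigma$, let

$$Z^\star_v=(\sigma(v),\,\sigma G).$$

The vectors of the nodes in $S$ display the pair $(\sigma S,\sigma G)$, and every structural representation $\Gamma$ satisfies $\Gamma(\sigma S,\sigma G)=\Gamma(S,G)$.

*Contributions:* (a) We prove both halves of SR's theorem from the definitions, in a few lines each. (b) The same lines give a stronger statement: one sample suffices, one embedding serves every representation, the readout does not depend on the graph, and the graph and node set may be random. (c) We show that SR's own embedding also has the one-sample property, which repairs a step in their argument.

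## 2 Preliminaries

**Definition 1 (Graphs).** Let $V=\{1,\dots,n\}$. A graph $G=(\mathsf A,X)$ consists of a real adjacency and edge-feature tensor $\mathsf A$, indexed by $V\times V$, and a real node-feature matrix $X$, indexed by $V$. Graphs may be directed. Listing all entries identifies the set $\Sigma_n$ of graphs with a Borel subset of some $\mathbb R^m$.

**Definition 2 (Permutation action).** A permutation $\pi$ of $V$ acts on a graph, and on any matrix $Z$ with rows indexed by $V$, by

$$(\pi\mathsf A)_{\pi(u)\pi(v)}=\mathsf A_{uv},\qquad(\pi X)_{\pi(v)}=X_v,\qquad(\pi Z)_{\pi(v)}=Z_v .$$

Thus $\sigma(\pi G)=(\sigma\pi)G$. The group of all permutations is $\Pi_n$.

**Definition 3 (Queries and isomorphism).** A query is a pair $q=(S,G)$ with $\emptyset\ne S\subseteq V$ and $G\in\Sigma_n$. Put $\pi q=(\pi S,\pi G)$. Queries $q,q'$ are isomorphic if $q'=\pi q$ for some $\pi\in\Pi_n$.

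For two sets in the same graph, this is SR's joint isomorphism.

We use two textbook facts about conditioning (Kallenberg, 2002, Proposition 6.6 and Theorems 6.3–6.4).

- **(C1)** Let $T$ be a measurable function of $W$. Then $Y$ is independent of $W$ given $T$, written $Y\perp\!\!\!\perp_T W$, if and only if $P(Y\in B\mid W)=P(Y\in B\mid T)$ almost surely for every measurable $B$.
- **(C2)** Let $Q$ be a random element of a Borel subset of a Euclidean space, and let $T=g(Q)$ with $g$ a Borel map into $\mathbb R^d$. Then $Q$ has a conditional law $\kappa_T$ given $T$. Almost surely it is concentrated on $\{q:g(q)=T\}$, and $\mathbb E[h(Q)\mid T]=\int h\,d\kappa_T$ for each bounded Borel $h$.

On a fixed graph there are finitely many queries, and (C2) is elementary conditional probability.

## 3 A Direct Route between Node Embeddings and Structural Representations

*Roadmap:* We define representations and tasks, then embeddings, and then state the theorem and its consequences. The Appendix contains complete proofs.

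### 3.1 On Structural Representations and Tasks

**Definition 4 (Structural representations).** A structural representation is a Borel map $\Gamma$ from queries to $\mathbb R^d$ with $\Gamma(\pi q)=\Gamma(q)$ for all $\pi$ and $q$. It is *most-expressive on a set $D$* of queries if any two members of $D$ with the same value are isomorphic. We then write it as $\Gamma^\star$.

Such maps exist for every $D$: take the lexicographically least of the vectors $(\mathbf 1_{\pi S},\pi G)$, $\pi\in\Pi_n$.

**Definition 5 (Tasks).** A task on a Borel set $D$ of queries is a probability kernel $(\mu_q)_{q\in D}$ such that $\mu_q=\mu_{q'}$ whenever $q,q'\in D$ are isomorphic. Here $\mu_q$ is the law of the target $Y$ at query $q$.

SR fix a graph $G$ and a family $\mathcal S$ of node sets, and assume that jointly isomorphic sets have targets with equal marginal laws. This is the case $D=\mathcal S\times\{G\}$. Later work requires a most-expressive representation to separate queries across graphs as well (Zhang et al., 2021). That is the case where $D$ contains all queries.

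### 3.2 On Node Embeddings

**Definition 6 (Node embeddings).** A node embedding is a sample $Z\in\mathbb R^{n\times e}$ from a probability kernel $p(\cdot\mid G)$ that is equivariant: if $Z\sim p(\cdot\mid G)$, then $\pi Z\sim p(\cdot\mid\pi G)$.

The sampler sees the graph and its own randomness, and does not see the target. That is, given a query $Q=(S,G)$, which may be fixed or random, $Y\sim\mu_Q$ and $Z\sim p(\cdot\mid G)$ are drawn independently:

$$P(Y\in B\mid Q,Z)=\mu_Q(B).\tag{1}$$

This convention is implicit in SR, and their theorem requires it (Remark 1).

**Theorem 1 (Equivalence of node embeddings and structural representations).**

**(i)** *Let $\Gamma^\star$ be most-expressive on $D$. For every task on $D$, every fixed or random query $Q$ in $D$, and every node embedding $Z$,*

$$Y\perp\!\!\!\perp_{\Gamma^\star(Q)}(Q,Z).$$

**(ii)** *There is a node embedding $Z^\star$ with the following property. For every structural representation $\Gamma$, there are symmetric Borel functions $f^{(1)},\dots,f^{(n)}$ such that, for every query $(S,G)$ and every sample $Z^\star$ on $G$,*

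$$\Gamma(S,G)=f^{(|S|)}\big((Z^\star_v)_{v\in S}\big).\tag{2}$$

*In particular, for $\Gamma=\Gamma^\star$,*

$$\Gamma^\star(S,G)=\mathbb E\big[f^{(|S|)}\big((Z^\star_v)_{v\in S}\big)\,\big|\,G\big].\tag{3}$$

SR's Theorem 2 consists of (i), with $D=\mathcal S\times\{G\}$ and each fixed $Q=(S,G)$, together with (3). Property (3) is what their proof establishes in order to call an embedding most-expressive. On a fixed graph our proof uses only finitely many values of $\Gamma^\star$, so the Borel requirement in Definition 4 loses nothing there.

**Remark 1 (The sampling convention is necessary).** Take two identical isolated nodes with independent fair bits $Y_1,Y_2$ as targets, and set $Z_v=Y_v$. Independent fair bits have an equivariant law, and $\Gamma^\star(\{1\},G)$ is constant, yet $Z$ reveals $Y_1$. So the theorem fails if the sampler may see the targets. In fact, for a fixed query, conclusion (i) is equivalent to (1); it says more when the query is random. SR use the same convention when they apply Proposition 6.13 of Kallenberg (2002), which needs the target's noise to be independent of $Z$.

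**Remark 2 (Why a row holds a whole graph).** If $\Gamma^\star$ is most-expressive on all queries, then $\Gamma^\star(\{v\},G)$ determines $G$ up to isomorphism. So for any embedding that satisfies (3) on all graphs, the law of a single row determines the graph up to isomorphism. Like the original, our theorem concerns information and makes no claim of efficient computation.

Three consequences follow. None is needed for the theorem.

**Corollary 1 (Representations are exactly the means of embeddings).** *A Borel map $\Gamma$ from queries to $\mathbb R^d$ is a structural representation if and only if $\Gamma(S,G)=\mathbb E[f^{(|S|)}((Z_v)_{v\in S})\mid G]$ on all queries, for some node embedding $Z$ and symmetric Borel functions $f^{(k)}$.*

**Corollary 2 (One sample suffices for prediction).** *In the setting of (i), with $Q=(S,G)$ and $Z=Z^\star$, almost surely*

$$P\big(Y\in B\mid (Z^\star_v)_{v\in S}\big)=P\big(Y\in B\mid\Gamma^\star(Q)\big)=\mu_Q(B).$$

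For the last corollary, let $G^\sigma$ be $G$ with the extra feature $\sigma(v)$ attached to each node $v$. Let $\Gamma'$ be a structural representation of graphs with one extra node feature, most-expressive on all single-node queries. The embedding in SR's proof has rows $\Gamma'(\{v\},G^\sigma)$, with $\sigma$ uniform.

**Corollary 3 (Other choices of embedding).** *Part (ii) also holds for an embedding with one real number per node, and for the embedding in SR's proof.*

## 4 Results of the Simplification

### 4.1 Comparison with the Original Proof

| Step | SR | This note |
|---|---|---|
| Conditional independence | Their Theorem 1, which uses noise outsourcing and the transfer theorem, followed by a randomization criterion | The average of a constant is that constant |
| Embedding | Most-expressive node representations of graphs augmented with identifiers | $(\sigma(v),\sigma G)$ |
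| Separating node sets | Case analysis on multisets of $n!$ tuples | Not needed |
| Readout | Encoding of tuples as reals, followed by a theorem of Wagstaff et al. (2019) | Evaluate the given $\Gamma$ at $(\sigma S,\sigma G)$ |

### 4.2 An Example

Let $G$ be the four-cycle $1,2,3,4$ without features. The edge $\{1,2\}$ and the diagonal $\{1,3\}$ are not isomorphic, although all four nodes are. Every row of $Z^\star$ therefore has the same law. Even so, the readout that sends $((i,H),(j,H))$ to the adjacency entry of $H$ at $(i,j)$ returns $1$ on the edge and $0$ on the diagonal, for all 24 values of $\sigma$.

The example also exposes a gap in the original separation step. That step asserts that, given two non-isomorphic sets of equal size, some node of the first has no isomorphic counterpart in the second. The edge and the diagonal contradict this. The separation SR wanted is nevertheless true, by Corollary 3.

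## 5 Related Work

*Random identifiers and relabelings:* The equivalence theorem, and the use of uniformly random identifiers to prove it, are due to SR. We know of no other proof of it. The closest precursor of our readout is in Murphy et al. (2019). They note that an invariant graph function is an average over relabelings, because one can take the summand to be the function itself. They also note that permuting identifiers is equivalent to permuting the graph, which we use in Corollary 3. The idea that a node with an identifier can hold the entire labeled graph comes from distributed computing (Linial, 1992), and underlies universality results for message passing (Loukas, 2020; Vignac et al., 2020). Our step is to make that pair the embedding, so that the rows of any node set form an isomorphic copy of the query.

*Joint representations from node vectors:* The labeling trick of Zhang et al. (2021) yields most-expressive set representations from node vectors that are recomputed for each set. Truong et al. (2026) prove invariance in distribution for predictors applied to a random relabeling that pins the queried pair. Both constructions depend on the query set, which Definition 6 does not allow. Lim et al. (2023) avoid the cost of averaging for eigenvector encodings. Bevilacqua et al. (2025) compose a task-agnostic map that breaks symmetry with a reduction that restores it, and (2) has the same two-stage form. Lawrence et al. (2025) represent equivariant conditional laws by using a random group element as a positional encoding.

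*Maximal invariants:* Part (i) applies the classical principle that an invariant function depends on its input only through a maximal invariant (Lehmann & Romano, 2005, Chapter 6). Bloem-Reddy & Teh (2020) develop its consequences for conditional independence and neural networks under compact groups. We claim no novelty for this principle.

## 6 Conclusions

One random relabeling of a graph is a node embedding from which every structural representation can be read exactly. Together with one conditioning identity, this proves the equivalence theorem. Averaging over samples may help with particular embeddings and restricted readouts, but the equivalence itself does not depend on it.

## References

- B. Bevilacqua, J. Robinson, J. Leskovec, and B. Ribeiro. Holographic node representations: Pre-training task-agnostic node embeddings. *ICLR*, 2025.
- B. Bloem-Reddy and Y. W. Teh. Probabilistic symmetries and invariant neural networks. *JMLR*, 21, 2020. arXiv:1901.06082.
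- O. Kallenberg. *Foundations of Modern Probability*, 2nd edition. Springer, 2002.
- A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
- H. Lawrence, V. Portilheiro, Y. Zhang, and S.-O. Kaba. Improving equivariant networks with probabilistic symmetry breaking. *ICLR*, 2025. arXiv:2503.21985.
- E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*, 3rd edition. Springer, 2005.
- D. Lim, J. Robinson, S. Jegelka, and H. Maron. Expressive sign equivariant networks for spectral geometric learning. *NeurIPS*, 2023. arXiv:2312.02339.
- N. Linial. Locality in distributed graph algorithms. *SIAM Journal on Computing*, 21(1), 1992.
- A. Loukas. What graph neural networks cannot learn: Depth vs width. *ICLR*, 2020. arXiv:1907.03199.
- R. L. Murphy, B. Srinivasan, V. Rao, and B. Ribeiro. Relational pooling for graph representations. *ICML*, 2019. arXiv:1903.02541.
- B. Srinivasan and B. Ribeiro. On the equivalence between positional node embeddings and structural graph representations. *ICLR*, 2020. arXiv:1910.00452.
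- Q. Truong, Y. Song, D. Loveland, M. Ju, T. Zhao, N. Shah, and J. Tang. Plain transformers are surprisingly powerful link predictors. *ICML*, 2026. arXiv:2602.01553.
- C. Vignac, A. Loukas, and P. Frossard. Building powerful and equivariant graph neural networks with structural message-passing. *NeurIPS*, 2020. arXiv:2006.15107.
- E. Wagstaff, F. B. Fuchs, M. Engelcke, I. Posner, and M. Osborne. On the limitations of representing functions on sets. *ICML*, 2019. arXiv:1901.09006.
- M. Zhang, P. Li, Y. Xia, K. Wang, and L. Jin. Labeling trick: A theory of using graph neural networks for multi-node representation learning. *NeurIPS*, 2021. arXiv:2010.16103.

# Appendix

## A Proof of the Theorem

**Theorem 1(i), restated.** *If $\Gamma^\star$ is most-expressive on $D$, then $Y\perp\!\!\!\perp_{\Gamma^\star(Q)}(Q,Z)$ for every task on $D$, query $Q$ in $D$, and node embedding $Z$.*

*Proof.* Put $T=\Gamma^\star(Q)$. Every $q\in D$ with $\Gamma^\star(q)=T$ is isomorphic to $Q$, and so has $\mu_q=\mu_Q$. By (C2), $\kappa_T$ is concentrated on these $q$. Using (1) at both ends, almost surely

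$$P(Y\in B\mid T)=\mathbb E[\mu_Q(B)\mid T]=\int\mu_q(B)\,\kappa_T(dq)=\mu_Q(B)=P(Y\in B\mid Q,Z).$$

By (C1), this is the claim. ∎

**Theorem 1(ii), restated.** *There is a node embedding $Z^\star$ such that every structural representation $\Gamma$ satisfies (2), and hence its expected form (3), for suitable symmetric Borel functions $f^{(k)}$.*

*Proof.* Let $z(G,\sigma)$ be the matrix whose row $v$ is $(\sigma(v),\sigma G)\in\mathbb R^{1+m}$. It is continuous in $G$. Set $Z^\star=z(G,\sigma)$ with $\sigma$ uniform on $\Pi_n$.

Row $\pi(v)$ of $z(\pi G,\sigma)$ is $(\sigma\pi(v),\sigma\pi G)$, which is row $v$ of $z(G,\sigma\pi)$. Hence $z(\pi G,\sigma)=\pi\,z(G,\sigma\pi)$. Since $\sigma\pi$ is also uniform, $Z^\star$ is a node embedding.

For $i_1,\dots,i_k\in V$ and $H\in\Sigma_n$, define

$$f^{(k)}\big((i_1,H),\dots,(i_k,H)\big)=\Gamma(\{i_1,\dots,i_k\},H),$$

and let $f^{(k)}=0$ on all other inputs. This function is symmetric and Borel. For every $S$, $G$ and $\sigma$,

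$$f^{(|S|)}\big((Z^\star_v)_{v\in S}\big)=\Gamma(\sigma S,\sigma G)=\Gamma(S,G).$$

This is (2), and taking expectations gives (3). ∎

## B Proof of the Corollaries

**Corollary 1, restated.** *Structural representations are exactly the means of symmetric functions of node embeddings.*

*Proof.* Theorem 1(ii) gives one direction. For the other, let $Z\sim p(\cdot\mid G)$, so that $\pi Z\sim p(\cdot\mid\pi G)$. The rows of $\pi Z$ indexed by $\pi S$ are, up to order, the rows of $Z$ indexed by $S$. Since $f^{(|S|)}$ is symmetric, the means at $(S,G)$ and $(\pi S,\pi G)$ agree. ∎

**Corollary 2, restated.** *The conditional law of $Y$ given either $W=(Z^\star_v)_{v\in S}$ or $T=\Gamma^\star(Q)$ is $\mu_Q$.*

*Proof.* The proof of (i) gives $P(Y\in B\mid Q,Z^\star)=P(Y\in B\mid T)=\mu_Q(B)$. The list $W$ is a function of $(Q,Z^\star)$, and $T$ is a function of $W$ by (2). Conditioning the first equality on $W$ therefore gives $P(Y\in B\mid W)=P(Y\in B\mid T)$. ∎

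**Corollary 3, restated.** *Part (ii) holds for a scalar embedding and for the embedding with rows $\Gamma'(\{v\},G^\sigma)$.*

*Proof.* We use the Lusin–Souslin theorem: an injective Borel map from a Borel subset of a Euclidean space into a Euclidean space has a Borel image and a Borel inverse on that image (Kechris, 1995, Theorem 15.1 and Corollary 15.2).

Let $c:V\times\Sigma_n\to\mathbb R^e$ be injective and Borel. Applying $c$ to each row commutes with permuting rows, so $(c(Z^\star_v))_{v\in V}$ is a node embedding. It satisfies (2) with readouts that first apply $c^{-1}$ to each argument, and that vanish if an argument lies outside the image of $c$. It remains to choose $c$.

For a scalar embedding, map each of the $1+m$ coordinates homeomorphically into $(0,1)$. Then interleave their decimal digits, using expansions that do not end in repeating nines. This map is injective and Borel.

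For SR's embedding, put $c(i,H)=\Gamma'(\{i\},H^{\mathrm{id}})$. Suppose $c(i,H)=c(j,H')$. Then some $\pi$ maps $(\{i\},H^{\mathrm{id}})$ to $(\{j\},H'^{\,\mathrm{id}})$. Comparing the extra features gives $\pi=\mathrm{id}$, so $(i,H)=(j,H')$ and $c$ is injective. Finally, $\sigma(G^\sigma)=(\sigma G)^{\mathrm{id}}$, so invariance of $\Gamma'$ gives

$$\Gamma'(\{v\},G^\sigma)=\Gamma'\big(\{\sigma(v)\},(\sigma G)^{\mathrm{id}}\big)=c(Z^\star_v).\qquad∎$$
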